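# The Shape Prior of Directional Sinogram Regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine which shapes are favoured when a sinogram is regularised by a directional total variation steered by its own structure tensor. For a homogeneous convex sample with smooth, positively curved boundary, we show that the penalty at smoothing scale $\varepsilon$ is, to leading order, an explicit multiple of $\varepsilon^{3/2}$ times the total variation of $r^{1/2}(1+h'^2)^{1/4}$. Here $h$ is the support function and $r$ is the radius of curvature. When the structure tensor has no outer averaging, we prove that this is also the $\Gamma$-limit over all convex samples, up to the constant charged for jumps of $r$. In the limit, discs centred on the rotation axis are the only convex samples which cost nothing, corners can be reached at finite cost, and flat facets cannot.

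## 1 Introduction

### 1.1 Problem Formulation

In limited angle tomography a range of angles is missing from the sinogram $\mathcal Ru$, and the edges of $u$ which are tangent to the missing rays are invisible [1]. What a reconstruction shows in their place depends heavily on the regulariser.

Tovey et al. [2] proposed to fill the missing range using a directional total variation (DTV). This penalises the derivative of the sinogram along the edge direction found by the structure tensor of $\mathcal Ru$. The penalty is therefore a functional of the sample, but a very indirect one: it involves an X-ray transform, two convolutions and an eigenvector. We ask:

*Which geometric quantity of the sample does it measure?*

A heuristic is offered in [2, Section 3]. Each edge of $u$ generates a dual curve in the sinogram [3]. The penalty is expected to keep the curvature of these curves small, and so to complete invisible edges by nearly circular arcs. We shall find that nearly circular arcs are indeed favoured, but through a different mechanism.

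### 1.2 Context and Limit Model

The structure tensor construction is due to Weickert [4]. Earlier analysis related to our question falls into three groups.

- Adaptive total variations whose directions depend on the solution are studied at a fixed smoothing scale in [2, 5, 6], with emphasis on existence and on algorithms.
- Small-scale limits are known for shell-based inpainting algorithms guided by a structure tensor [7, 8]. These limits are transport equations.
- For isotropic total variation of the sinogram, Burger et al. [9] solve the denoising problem for a disc explicitly. Kindermann and Hubmer [10] compare a total variation norm in the detector variable with the perimeter of a convex set. These are the closest results we know which translate a sinogram penalty into geometry.

We are not aware of an earlier identification of the small-scale limit of DTV on sinograms. Our statements have the form of the nonlocal-to-local limits of [11], although the functional here is non-convex and its limit is of third order in the shape.

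The mechanism is as follows. Near a dual curve the sinogram behaves like $a\sqrt n$, where $n$ is the distance to the curve and the amplitude $a$ depends on the curvature of the edge [12]. If $a$ varies along the curve, then neighbouring level lines are not parallel, and no averaged direction can follow all of them. This misalignment costs $\varepsilon^{3/2}$, whereas the smooth part of the sinogram costs only $O(\varepsilon^2\log(1/\varepsilon))$. For a convex sample $K$ the resulting limit model is

$$\mathcal F(K)=\mathrm{TV}(a_K),\qquad a_K=(8r)^{1/2}(1+h'^2)^{1/4},\qquad r=h+h''. \tag{1.1}$$

### 1.3 Overview and Contributions

Section 2 fixes notation and Section 3 states three theorems. The first derives (1.1) for smooth convex samples. The second, which is our main contribution, treats arbitrary sequences of convex samples with no regularity assumption, and is proved in Section 4. The third gives a lower bound of larger order for other edges. Section 5 applies these results to discs, crystals and non-convex samples.

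## 2 Preliminaries

### 2.1 The X-ray Transform

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\omega(\theta)=(\cos\theta,\sin\theta)$ and $\omega^\perp=\omega'$. The sinogram of $u$ is

$$v(\theta,s)=\mathcal Ru(\theta,s)=\int u(s\omega+t\omega^\perp)\,dt ,$$

and it satisfies $v(\theta+\pi,-s)=v(\theta,s)$. We use the metric $d\theta^2+ds^2$. Any other pixel aspect ratio amounts to a dilation of the sample.

If $u$ is compactly supported and piecewise constant, with edges of finite length, then $v\in W^{1,1}$. Indeed $\partial_sv=\mathcal R(\omega\cdot Du)$ and $\partial_\theta v=\mathcal R(x^\perp\cdot Du)$, and the projection of $|Du|$ is absolutely continuous for all but countably many $\theta$.

### 2.2 Convex Samples

A convex body $K$ is a compact convex subset of the plane with non-empty interior. Convergence of bodies is in the Hausdorff metric. We use the following standard facts [13].

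- The support function $h(\theta)=\max_{x\in K}x\cdot\omega(\theta)$ is Lipschitz. Where it is differentiable the maximiser $x$ is unique, and $h'=x\cdot\omega^\perp$.
- The distribution $r=h+h''$ is a non-negative measure with $\int\omega\,dr=0$. The mass $r(U)$ is the length of the part of $\partial K$ with outer normal angle in $U$. Thus facets are atoms of $r$, and corners are intervals on which $r=0$.
- Every smooth $h$ with $h+h''>0$ is the support function of a smooth body with positive curvature.

The function $v=\mathcal R1_K$ is concave in $s$ on $[-h(\theta+\pi),h(\theta)]$ and vanishes elsewhere. If $r$ is a function and $a_K\in\mathrm{BV}(\mathbb T)$, we define $\mathcal F(K)$ by (1.1). Otherwise we set $\mathcal F(K)=\infty$. Finiteness is equivalent to $\sqrt r\in\mathrm{BV}$, since either condition makes $h'$ Lipschitz.

We write $\mathrm{TV}=\mathrm{TV}^{d}+\mathrm{TV}^{j}$ for the splitting into diffuse and jump parts. The diffuse part of the measure $a'$ vanishes on countable sets and on every level set of $a$ [14, Proposition 3.92].

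### 2.3 Directional Total Variation Regularisation

Let $G_\tau$ be the centred Gaussian density of standard deviation $\tau$, in one or two variables, and let $G=G_1$. Fix $\rho>0$ and $\sigma\ge0$. The structure tensor at scale $\varepsilon$ is

$$M=G_{\varepsilon\sigma}*(\nabla w\,\nabla w^T)=\lambda_1e_1e_1^T+\lambda_2e_2e_2^T,\qquad w=G_{\varepsilon\rho}*v,\quad\lambda_1\ge\lambda_2 .$$

On a consistent pair $v=\mathcal Ru$, the regulariser of [2] is

$$\int\big(c_1^2|e_1\cdot\nabla v|^2+c_2^2|e_2\cdot\nabla v|^2\big)^{1/2}. \tag{2.1}$$

The weights used there tend to $c_1=10^{-6}$ and $c_2=1+10^{-6}$ at strong edges. We study the fully directional case $c_1=0$, $c_2=1$:

$$\mathrm{DTV}_\varepsilon(v)=\int_0^\pi\!\!\int_{\mathbb R}|e_2\cdot\nabla v|\,ds\,d\theta,\qquad \mathrm{DTV}_\varepsilon(K)=\mathrm{DTV}_\varepsilon(\mathcal R1_K).$$

Where $\lambda_1=\lambda_2$, any measurable choice of $e_2$ respecting the symmetry of $v$ is allowed.

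## 3 The Limit Model

Write $y_+^{-1/2}$ for the function equal to $y^{-1/2}$ for $y>0$ and to $0$ otherwise. Define

$$P=G_\sigma*\big(G_\rho*y_+^{-1/2}\big)^2,\qquad C_{\rho,\sigma}=\Big(\sigma^2+\frac{\rho^2}2\Big)\int_0^\infty\frac{|P'(y)|}{P(y)}\frac{dy}{\sqrt y}.$$

**Theorem 3.1.** *We have $0<C_{\rho,\sigma}<\infty$. If $K$ has smooth boundary with positive curvature, then*

$$\lim_{\varepsilon\to0}\varepsilon^{-3/2}\,\mathrm{DTV}_\varepsilon(K)=C_{\rho,\sigma}\,\mathcal F(K).$$

The proof is given in Appendix A.

**Remark 3.2.** The same limit holds for (2.1) with $c_1=0$ and $c_2=\tanh(\lambda_1+\lambda_2)$. It also holds with $c_2=1$ and a constant $c_1=o(\varepsilon)$, after subtracting the isotropic term $c_1\int|\nabla v|$.

A pointwise limit need not describe reconstructions, because a minimiser might lower the penalty by developing structure on a scale which shrinks with $\varepsilon$. The next theorem controls this for $\sigma=0$, the value used in [2] for the experimental crystal.

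**Theorem 3.3.** *Let $\sigma=0$, and let $K$ be any convex body in the open disc $B_R$ about the origin.*

1. *Suppose $K_\varepsilon\to K$ are convex bodies and $E=\liminf\varepsilon^{-3/2}\mathrm{DTV}_\varepsilon(K_\varepsilon)<\infty$. Then $\mathcal F(K)<\infty$ and*
$$E\ \ge\ C_{\rho,0}\,\mathrm{TV}^d(a_K)+c\,\mathrm{TV}^j(a_K),$$
*where $c>0$ depends only on $\rho$ and $R$.*
2. *There are convex bodies $K_\varepsilon\to K$ with $\limsup\varepsilon^{-3/2}\mathrm{DTV}_\varepsilon(K_\varepsilon)\le C_{\rho,0}\,\mathcal F(K)$.*

Hence the $\Gamma$-limit exists and equals $C_{\rho,0}\mathcal F$ at every convex body, except possibly those for which $\sqrt r$ is a BV function with a jump. At those bodies the lower and upper $\Gamma$-limits are both comparable to $\mathcal F$.

The sinogram of a homogeneous, strictly convex sample vanishes along its dual curve. Our last theorem shows that any variation along a dual curve is much more expensive.

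**Theorem 3.4.** *Let $v\in W^{1,1}$ be a sinogram. Let $\Gamma\subset(0,\pi)\times\mathbb R$ be a compact smooth arc with unit tangent $T$ and signed distance $n$. If $v=a\sqrt{n_+}+b$ near $\Gamma$, with $a,b$ smooth and $a$ nowhere zero, then*

$$\liminf_{\varepsilon\to0}\frac{\mathrm{DTV}_\varepsilon(v)}{\varepsilon\sqrt{\log(1/\varepsilon)}}\ \ge\ \sqrt{\rho^2+2\sigma^2}\int_\Gamma|\partial_Tv| .$$

The proof is given in Appendix B.

## 4 Variational Convergence

In this section $\sigma=0$. Since $C_{\rho,0}=\rho^{3/2}C_{1,0}$, we may rescale $\varepsilon$ so that $\rho=1$.

Let $\mathcal K$ be the class of convex bodies which lie in $B_R$ and contain some disc of radius $\delta$. Constants $C_R$ depend only on $R$. Constants $c,C$ and the required smallness of $\varepsilon$ may also depend on $\delta$. For a body in $\mathcal K$, put $V=v/\sqrt\varepsilon$, $W=w/\sqrt\varepsilon$ and

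$$\mu_\varepsilon(U)=\varepsilon^{-3/2}\int_U\int_{s>h(\theta)-\delta}|e_2\cdot\nabla v|\,ds\,d\theta,\qquad U\subset\mathbb T .$$

The region $\{s>h-\delta\}$ is disjoint from its image under $(\theta,s)\mapsto(\theta+\pi,-s)$. Therefore $\mu_\varepsilon(\mathbb T)\le\varepsilon^{-3/2}\mathrm{DTV}_\varepsilon$. Since $e_2\perp\nabla w$, we also have

$$|V_\theta W_s-V_sW_\theta|=\varepsilon|\nabla W|\cdot\varepsilon^{-3/2}|e_2\cdot\nabla v| . \tag{4.1}$$

We call $(h(\theta)-s)/\varepsilon$ the *depth* of the point $(\theta,s)$.

### 4.1 Sketch Proof

The lower bound has three ingredients.

- The left side of (4.1) is a Jacobian, so the penalty controls the variation in $\theta$ of certain integrals across the edge. This bounds the radius of curvature averaged over angles of size $\sqrt\varepsilon$ (Lemmas 4.1–4.3).
- Magnifying the body near a boundary point gives an unbounded convex set. If the Jacobian vanishes for this set, then it is bounded by a parabola (Lemma 4.4).
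- Away from countably many angles, the sinogram therefore has a square-root profile (Lemma 4.5). Optimising the choice of integral for that profile gives the exact constant.

### 4.2 The Jacobian Estimate

**Lemma 4.1.** *Suppose the line $(\theta,s)$ meets $K\in\mathcal K$, and let $m=|K\cap\{|x\cdot\omega-s|\le\varepsilon\}|$. Then, at $(\theta,s)$,*

$$C_R^{-1}m\le\varepsilon w\le C_Rm,\qquad\varepsilon|\nabla w|\le C_Rw .$$

*If also $-h(\theta+\pi)+\varepsilon\le s\le h(\theta)-\varepsilon$, then $w\le C_Rv$.*

*Proof.* By Fubini's theorem,

$$w(\theta,s)=\frac1\varepsilon\int_K\int_{\mathbb R}G(\alpha)\,G\Big(\frac{x\cdot\omega(\theta+\varepsilon\alpha)-s}{\varepsilon}\Big)d\alpha\,dx. \tag{4.2}$$

Let $\tau=(x\cdot\omega(\theta)-s)/\varepsilon$. The argument of the second Gaussian differs from $\tau$ by at most $R|\alpha|$. So the inner integral is at least $1/C_R$ when $|\tau|\le1$. Both it and $\varepsilon$ times its gradient in $(\theta,s)$ are bounded by $C_Re^{-\tau^2/C_R}$.

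Shrinking $K$ towards one of its points on the line shows that $|K\cap\{|\tau|\le k\}|\le k^2m$ for $k\ge1$. Summing over $k$ gives the first two claims. The last follows because concavity gives $m\le2\varepsilon v(\theta,s)$. ∎

**Lemma 4.2.** *Let $\Phi\in C^1([0,\infty)\times(0,\infty))$ with $\Phi(0,\cdot)$ constant. Let $U\subset\mathbb T$ be open, and let $Y>0$ satisfy $(Y+1)\varepsilon<\delta$. Suppose $\Phi(V,W)=0$ for $\theta\in U$ at all depths in $[Y,Y+1]$. Then*

$$I^\Phi(\theta)=-\int_{h(\theta)-Y\varepsilon}^\infty\Phi(V,W)\,W_s\,ds$$

*is locally absolutely continuous on $U$, and $|(I^\Phi)'|\,d\theta\le\Lambda\mu_\varepsilon$ there. Here $\Lambda$ is the supremum of $|\partial_1\Phi(V,W)|\,\varepsilon|\nabla W|$ over $\theta\in U$ and depths in $[0,Y]$.*

*Proof.* Let $\Theta$ equal $\Phi(V,W)$ at depths less than $Y+1$, and $0$ elsewhere. Then $\Theta\in W^{1,1}_{\rm loc}(U\times\mathbb R)$, and at depths less than $Y$,

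$$\partial_\theta(\Theta W_s)-\partial_s(\Theta W_\theta)=\partial_1\Phi(V,W)\,(V_\theta W_s-V_sW_\theta).$$

The left side vanishes at larger depths and the right side vanishes at negative depths. Integrating in $s$ and using (4.1) bounds the weak derivative of $I^\Phi$. Finally, $I^\Phi$ is continuous by dominated convergence, because $v$ is continuous off the boundary of its support. ∎

Fix a smooth $\Psi:[0,\infty)\to[0,1]$ with $\Psi(0)=1$ which vanishes on $[1/C_R,\infty)$, where $C_R\ge2$ is the constant of Lemma 4.1. By that lemma we may take $\Phi(V,W)=\Psi(V/W)$, $U=\mathbb T$ and any fixed $Y\ge1$. The resulting function does not depend on $Y$. We call it $I_\varepsilon$, and it satisfies

$$|I_\varepsilon'|\,d\theta\le C_R\,\mu_\varepsilon . \tag{4.3}$$

**Lemma 4.3.** *For $K\in\mathcal K$ and every $\theta$, let $\mathrm{Cap}(\theta)=\{x\in K:x\cdot\omega\ge h(\theta)-\varepsilon\}$. Then*

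$$|I_\varepsilon(\theta)|+\varepsilon^{-1/2}\operatorname{diam}\mathrm{Cap}(\theta)\le C\big(1+\varepsilon^{-3/2}\mathrm{DTV}_\varepsilon(K)\big).$$

*Proof.* Let $\theta_*$ be the direction of a point of $K$ farthest from the origin. The part of $K$ within $2\varepsilon$ of this support line lies in a cap of a disc of radius at most $R$, so its area is $O(\varepsilon^{3/2})$. Lemma 4.1 gives $|I_\varepsilon(\theta_*)|\le C$. Then (4.3) bounds $I_\varepsilon$ at every angle.

Concavity gives $v_s\le2R/\delta$ on $\{s>h-\delta\}$, and $\int|v_s|\,ds\le4R$. Hence $w_s\le C$ at depths in $[0,1]$. Since $\Psi(V/W)=1$ at negative depths, Lemma 4.1 yields

$$I_\varepsilon(\theta)\ge W(\theta,h(\theta))-C\sqrt\varepsilon\ge c\,\varepsilon^{-3/2}|\mathrm{Cap}(\theta)|-C\sqrt\varepsilon .$$

The cap contains a copy of $K$ shrunk by the factor $\varepsilon/2R$, and so contains a disc of radius $c\varepsilon$. As it is convex, its area is at least $c\varepsilon\operatorname{diam}\mathrm{Cap}(\theta)$. ∎

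### 4.3 Rigidity of the Parabola

The next proof uses the cut-off argument behind the Liouville theorem of Berestycki, Caffarelli and Nirenberg [15], in a nonlocal form as in [16]. Its last step is a version of the classical characterisation of conics by the midpoints of parallel chords.

**Lemma 4.4.** *Let $f:\mathbb R\to[0,\infty]$ be convex and lower semi-continuous, with $f(0)=0$ and $\xi^2\le C(1+f(\xi))$. For $L>0$ put*

$$\hat V(t,y)=|\{\xi:f(\xi)-t\xi\le y\}|,\qquad\hat W(t,\cdot)=G_L*\hat V(t,\cdot).$$

*If $\partial_t(\hat V\hat W_y)=\partial_y(\hat V\hat W_t)$ in distributions, then the convex conjugate $H=f^*$ equals $\bar rt^2/2$ for some $\bar r\ge0$.*

*Proof.* If $f$ is finite only at $0$, then $H=0$. Otherwise, let $\nu_t$ and $p_t\nu_t$ be the images of the measures $d\xi$ and $\xi\,d\xi$ on $\{f<\infty\}$ under $\xi\mapsto f(\xi)-t\xi$. Then $\hat V_y=\nu_t\,dt$ and $\hat V_t=p_t\nu_t\,dt$. The hypothesis says that, for almost every $t$,

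$$\int G_L(y-z)\big(p(y)-p(z)\big)\,d\nu(z)=0\quad\text{for }\nu\text{-a.e. }y, \tag{4.4}$$

where $p=p_t$ and $\nu=\nu_t$. Fix such a $t$.

The growth of $f$ gives $|p(y)|+\hat V(t,y)\le C(1+|y|)^{1/2}$. Concavity of $\hat V(t,\cdot)$ on $[-H(t),\infty)$ then gives $\nu([y,y+1])\le C(1+|y|)^{-1/2}$. So $|p|\nu$ has uniformly bounded mass on unit intervals.

Let $\chi(y)=(1-|y|/k)_+$. Integrating (4.4) against $\chi^2p\,d\nu$ and symmetrising gives

$$\iint G_L(y-z)\big((\chi p)(y)-(\chi p)(z)\big)^2d\nu\,d\nu=\iint G_L(y-z)\,p(y)p(z)\big(\chi(y)-\chi(z)\big)^2d\nu\,d\nu .$$

On the right, $|\chi(y)-\chi(z)|\le|y-z|/k$, and the integrand vanishes unless $y$ or $z$ lies in $[-k,k]$. The right side is therefore $O(1/k)$. By Fatou's lemma, $p$ is constant $\nu$-almost everywhere.

It follows that every non-degenerate sub-level interval of $f(\xi)-t\xi$ has midpoint $p$. This function is thus even about $p$, and so $H(t+b)-pb$ is even in $b$. The measure $H''$ is then invariant under reflection in almost every point, and hence under a dense set of translations. So it is a constant $\bar r$. Since $H\ge0=H(0)$, the claim follows. ∎

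### 4.4 Convergence to the Square-Root Profile

Now take a sequence $\varepsilon\to0$ and bodies $K_\varepsilon\in\mathcal K$ with $K_\varepsilon\to K$ and $\varepsilon^{-3/2}\mathrm{DTV}_\varepsilon(K_\varepsilon)$ bounded. Constants $c,C$ may depend on this bound. The quantities $h,r$ refer to $K$, and all others to $K_\varepsilon$.

By (4.3), Lemma 4.3 and Helly's theorem, we may pass to a subsequence on which $\mu_\varepsilon\rightharpoonup\mu$ and $I_\varepsilon\to I$ pointwise. Call $\theta$ *regular* if $\mu(\{\theta\})=0$. Put

$$g=G*\sqrt{n_+},\qquad\kappa=g(0)+\int_0^\infty\Psi\big(\sqrt n/g(n)\big)g'(n)\,dn,\qquad a=I/\kappa .$$

Here $0<\kappa<\infty$, because $g'>0$ and $\sqrt n/g(n)\to1$ as $n\to\infty$. By (4.3),

$$|a(\theta')-a(\theta)|\le C_R\,\mu([\theta,\theta']). \tag{4.5}$$

In particular, $a$ is in BV and is continuous at regular points.

**Lemma 4.5.** *The measure $r$ is a bounded function, and $a_K=a$ almost everywhere. Let $\theta_0$ be regular and $\theta_\varepsilon\to\theta_0$. Put $a_0=a(\theta_0)$ and $L=(1+h'(\theta_0)^2)^{1/2}$. Then at the points $(\theta_\varepsilon,h_\varepsilon(\theta_\varepsilon)-\varepsilon Ln)$,*

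$$V\to a_0\sqrt{n_+},\qquad W\to a_0g(n),\qquad\partial_nW\to a_0g'(n),\qquad\varepsilon|\nabla W|\to a_0g'(n), \tag{4.6}$$

*locally uniformly in $n\in\mathbb R$.*

*Proof. Step 1: a curvature bound.* By Lemma 4.3, all caps have diameter at most $C\sqrt\varepsilon$. Consider the arc of $\partial K_\varepsilon$ with normal angles in $[\theta,\theta+c\sqrt\varepsilon]$. It starts on the support line for $\theta$ and has slope at most $2c\sqrt\varepsilon$ relative to it. While the arc remains in $\mathrm{Cap}(\theta)$, its distance from that line is at most $2cC\varepsilon$. For small $c$ it therefore never leaves the cap, and its length is $O(\sqrt\varepsilon)$. Hence

$$\tilde r_\varepsilon(\theta):=\varepsilon^{-1/2}r_\varepsilon([\theta,\theta+\sqrt\varepsilon])\le C. \tag{4.7}$$

Since $\tilde r_\varepsilon\to r$ in distributions, $r$ is bounded and $h\in C^{1,1}$.

*Step 2: magnification.* Choose $x_\varepsilon\in K_\varepsilon$ on the support line for $\theta_\varepsilon$. By Step 1, $x_\varepsilon\cdot\omega^\perp(\theta_\varepsilon)\to h'(\theta_0)$. Introduce coordinates

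$$x=x_\varepsilon+\sqrt\varepsilon\,\xi\,\omega^\perp(\theta_\varepsilon)-\varepsilon\eta\,\omega(\theta_\varepsilon),\qquad\theta=\theta_\varepsilon+\sqrt\varepsilon\,t,\qquad s=x_\varepsilon\cdot\omega(\theta)-\varepsilon y .$$

Let $\hat K_\varepsilon\subset\{\eta\ge0\}$ be the body in the coordinates $(\xi,\eta)$, and let

$$H_\varepsilon(t)=\frac{h_\varepsilon(\theta)-x_\varepsilon\cdot\omega(\theta)}\varepsilon=\max_{\hat K_\varepsilon}\Big(\xi\,\frac{\sin(\sqrt\varepsilon t)}{\sqrt\varepsilon}-\eta\cos(\sqrt\varepsilon t)\Big).$$

We have $H_\varepsilon\ge0=H_\varepsilon(0)$, and the measure $H_\varepsilon''+\varepsilon H_\varepsilon$ gives mass $\tilde r_\varepsilon(\theta)$ to $[t,t+1]$. By (4.7), $H_\varepsilon(t)\le C(1+t^2)$.

For a point of $\hat K_\varepsilon$, test this bound at $t=\pm\big((1+\eta)/(1+2R)\big)^{1/2}$, for which $\sqrt\varepsilon|t|\le1$. This gives

$$\xi^2\le C(1+\eta)\quad\text{on }\hat K_\varepsilon . \tag{4.8}$$

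Along a subsequence, $\hat K_\varepsilon$ converges locally to a closed convex set $\hat K$. Each $\hat K_\varepsilon$ contains $0$ and a point with $\eta\ge\delta/\varepsilon$, so (4.8) implies that $\hat K\supset\{0\}\times[0,\infty)$. Thus $\hat K$ is the epigraph of a function $f$ as in Lemma 4.4. By (4.8), the maximisers defining $H_\varepsilon(t)$ stay bounded for bounded $t$. Hence $H_\varepsilon\to H=f^*$ locally uniformly.

*Step 3: the limiting sinogram.* The line with coordinates $(t,y)$ tends to the line $\eta=t\xi+y$. So $V\to\hat V$ locally boundedly, at every point with $y\ne-H(t)$.

In (4.2) we have $dx=\varepsilon^{3/2}d\xi\,d\eta$. The argument of the second Gaussian converges in $C^1_{\rm loc}$, as a function of $(t,y)$, to

$$y+t\xi-\eta+h'(\theta_0)\alpha .$$

For bounded $(t,y)$, its modulus is at least $\eta/2-C(1+|\xi|+|\alpha|)$ and its first derivatives are $O(1+|\alpha|+|\xi|+\eta)$. With (4.8), dominated convergence gives $W\to\hat W=G_L*\hat V$ in $C^1_{\rm loc}$. By the chain rule, the gradient in the original variables satisfies $\varepsilon|\nabla W|\to L|\hat W_y|$ locally uniformly.

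The integral of the modulus of a Jacobian does not depend on the coordinates. So by (4.1), for each compact set $Q$ in the $(t,y)$-plane,

$$\limsup\int_Q|V_tW_y-V_yW_t|\le C_Q\,\mu(\{\theta_0\})=0 .$$

We may pass to the limit in $\partial_t(VW_y)-\partial_y(VW_t)$, and Lemma 4.4 gives $H=\bar rt^2/2$. Therefore $\hat V(0,y)=\sqrt{8\bar ry_+}$ and $\tilde r_\varepsilon(\theta_\varepsilon)\to\bar r$.

Setting $y=Ln$ gives (4.6) with $\bar a=\sqrt{8\bar rL}$ in place of $a_0$. The convergence of $V$ is locally uniform because $V$ vanishes for $n<0$ and is non-negative and concave on bounded intervals of $n\ge0$.

*Step 4: identification.* For every fixed $Y\ge1$,

$$I_\varepsilon(\theta_\varepsilon)=W|_{n=0}+\int_0^{Y/L}\Psi(V/W)\,\partial_nW\,dn .$$

Taking $Y$ large, we see that this tends to $\kappa\bar a$, including when $\bar a=0$. It also tends to $I(\theta_0)$, by (4.3) and the regularity of $\theta_0$. So $\bar a=a_0$ for every subsequence, which proves (4.6).

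Taking $\theta_\varepsilon=\theta_0$ shows that $\tilde r_\varepsilon\to a^2/\big(8\sqrt{1+h'^2}\big)$ at every regular point. By (4.7) and dominated convergence, this limit equals $r$ almost everywhere. ∎

### 4.5 Proof of Theorem 3.3

*Part 1.* Pass to a subsequence attaining $E$. Its bodies eventually lie in $\mathcal K$ for some $\delta$, so Section 4.4 applies with $\mu(\mathbb T)\le E$. By Lemma 4.5 and (4.5), $\mathcal F(K)<\infty$ and $|a'|\le C_R\mu$. This gives the required bound on the jump set.

The diffuse part of $a'$ is concentrated on the set $S$ of regular points with $a>0$, which is disjoint from the jump set. It remains to prove that $C_{1,0}|a'|\le\mu$ on $S$.

For $\rho=1$ and $\sigma=0$ we have $P=4g'^2$. Also, homogeneity of $\sqrt{n_+}$ and Gaussian integration by parts give $ng'+g''=g/2$. Hence

$$C_{1,0}=\int_0^\infty\frac{|g''|}{g'}\frac{dn}{\sqrt n},\qquad\frac{\partial}{\partial b}\big[b\,g(\lambda^2/b^2)\big]=2g''(\lambda^2/b^2).$$

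Fix $\theta_0\in S$ and $0<\gamma<C_{1,0}$, and let $a_0$ and $L$ be as in Lemma 4.5. For $\varphi\in C_c^\infty(0,\infty)$ define

$$J(b)=\int\varphi(\lambda)\,b\,g(\lambda^2/b^2)\,d\lambda,\qquad\text{so that}\qquad J'(a_0)=\int_0^\infty\varphi(a_0\sqrt n)\,a_0g''(n)\frac{dn}{\sqrt n}.$$

We can therefore choose $\varphi$ such that

$$|\varphi(a_0\sqrt n)|\,a_0g'(n)\le1\ \text{ for all }n>0,\qquad J'(a_0)>C_{1,0}-\gamma .$$

Put $\Phi(V,W)=\int_V^\infty\varphi$, and choose $Y$ with $a_0\sqrt{Y/L}>\max\operatorname{supp}\varphi$.

There is an open interval $U\ni\theta_0$ on which, for all small $\varepsilon$, Lemma 4.2 applies with $\Lambda\le1+\gamma$. Otherwise some sequence $\theta_\varepsilon\to\theta_0$ would contradict (4.6). By continuity of $a$ and $h'$ at $\theta_0$, we may shrink $U$ so that the inequality defining $Y$ holds throughout $U$, and so that $J'\ge C_{1,0}-\gamma$ on an interval containing $a(U)$.

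At each regular $\theta\in U$, (4.6) and an integration by parts give

$$I^\Phi(\theta)\to\int_{\mathbb R}\Phi\big(a(\theta)\sqrt{n_+}\big)\,a(\theta)g'(n)\,dn=J(a(\theta)).$$

So for regular $\theta<\theta'$ in $U$,

$$(C_{1,0}-\gamma)\,|a(\theta')-a(\theta)|\le(1+\gamma)\,\mu([\theta,\theta']).$$

Thus $(C_{1,0}-\gamma)|a'|\le(1+\gamma)\mu$ on $U$. Countably many such intervals cover $S$, and we let $\gamma\to0$.

*Part 2.* We may assume $\mathcal F(K)<\infty$, so that $\ell=(1+h'^2)^{1/4}$ is Lipschitz. Put

$$a_j=G_{1/j}*a_K+\frac1j,\qquad\ell_j=G_{1/j}*\ell,\qquad r_j=(1+b_j\cdot\omega)\frac{a_j^2}{8\ell_j^2},$$

where $b_j\in\mathbb R^2$ is chosen so that $\int r_j\,\omega=0$. We have $a_j^2/8\ell_j^2\to r$ in $L^1$ and $\int r\,\omega=0$, and the matrix $\int r\,\omega\omega^T$ is invertible. Hence $b_j$ exists for large $j$, and $b_j\to0$.

Let $h_j$ solve $h_j+h_j''=r_j$ with the same first Fourier modes as $h$. Then $h_j\to h$ in $W^{2,1}$, and $h_j$ defines smooth, positively curved bodies $K_j\to K$. Moreover $a_{K_j}=\chi_ja_j$, where

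$$\chi_j=(1+b_j\cdot\omega)^{1/2}(1+h_j'^2)^{1/4}/\ell_j\to1\quad\text{in }W^{1,1}.$$

The $a_j$ are uniformly bounded and $\mathrm{TV}(a_j)\le\mathcal F(K)$. So $\limsup\mathcal F(K_j)\le\mathcal F(K)$. Theorem 3.1 and a diagonal argument complete the proof. ∎

## 5 Results for Particular Samples

### 5.1 Discs and Near-Circular Arcs

An arc contributes nothing to $\mathcal F$ exactly when $a_K$ is constant along it. For a curved arc this means

$$\text{curvature at }x=\text{const}\cdot\sqrt{1+(x\cdot\omega^\perp)^2},$$

where $\omega^\perp$ is the unit tangent. Inside $B_R$, the curvature of such an arc varies by a factor of at most $\sqrt{1+R^2}$. This gives a precise meaning to the near-circular arcs predicted in [2].

Small curvature of the dual curve $s=h(\theta)$ is not what is rewarded. If $h$ is positive, affine and non-constant on an interval, then the dual curve is straight there, but $a_K$ is not constant.

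**Corollary 5.1.** *$\mathcal F(K)=0$ if and only if $K$ is a disc centred at the origin. If $\sigma=0$, $K_\varepsilon\to K$ and $\mathrm{DTV}_\varepsilon(K_\varepsilon)=o(\varepsilon^{3/2})$, then $K$ is such a disc.*

*Proof.* Centred discs have constant $a_K$. Conversely, if $\mathcal F(K)=0$ then $h+h''=c(1+h'^2)^{-1/2}$, so $h$ is smooth. Multiplying by $h''$ and integrating gives

$$\int h''^2-\int h'^2=c\int(\operatorname{arsinh}h')'=0 .$$

By Parseval's identity, $h=r_0+x_0\cdot\omega$. Then $r=r_0>0$ is constant, so $|h'|$ is constant and $x_0=0$. The last claim follows from Theorem 3.3. ∎

The prior is thus biased towards the rotation axis. A disc of radius $r_0$ whose centre is at distance $d$ from the axis has

$$\mathcal F=4\sqrt{8r_0}\,\big((1+d^2)^{1/4}-1\big).$$

### 5.2 Faceted Samples

Let $\sigma=0$. A body which is a finite intersection of discs has $\mathcal F<\infty$, so corners can be approximated at cost $O(\varepsilon^{3/2})$. Facets behave differently.

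**Corollary 5.2.** *If $K\in\mathcal K$ has a facet of length $l$, then $\mathrm{DTV}_\varepsilon(K)\ge c\,l\,\varepsilon-C\varepsilon^{3/2}$ for small $\varepsilon$. Further, fix data $b\in L^2$, a restriction $S$ to the measured angles, and $\beta_1\ge0$, $\beta_2>0$. Suppose $K_\varepsilon$ minimises*

$$\tfrac12\|S\mathcal R1_K-b\|_2^2+\beta_1\mathrm{TV}(1_K)+\beta_2\,\varepsilon^{-3/2}\mathrm{DTV}_\varepsilon(K)$$

*over $\mathcal K$, up to a bounded error. Then every limit point of $K_\varepsilon$ has bounded radius of curvature, and so has no facet.*

*Proof.* A facet lies in a cap, so the first claim follows from Lemma 4.3. For the second, compare with a centred disc, for which $\mathrm{DTV}_\varepsilon=0$, and apply Theorem 3.3. ∎

In this regime the regulariser bends the facets of a convex crystal, whatever the data.

### 5.3 Non-Convex and Inhomogeneous Samples

**Corollary 5.3.** *Let $\Omega$ be bounded by a smooth Jordan curve with finitely many points of zero curvature and finitely many multiple tangent lines. If $\Omega$ is not convex, then $\mathrm{DTV}_\varepsilon(\mathcal R1_\Omega)\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}$ for small $\varepsilon$.*

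*Proof.* For $x\in\partial\Omega$, let $\beta(x)$ be the length of the intersection of $\Omega$ with the tangent line at $x$. Every line meets $\partial\Omega$ in a finite set, so $\beta$ is continuous. It vanishes at a point farthest from the origin. If it vanished identically, every tangent line would miss the connected open set $\Omega$, and $\Omega$ would be convex.

Hence $\beta$ is non-constant on some short arc with non-zero curvature and no multiple tangent. Near the dual of this arc, the transversal crossings contribute a smooth function to the sinogram. The tangency contributes a square-root term, as in Appendix A. Theorem 3.4 now applies. ∎

The same bound holds for a centred disc of radius $R$ containing a circular inclusion of radius $r_0$ and centre $x_0\ne0$. Along the inner dual curve $s=r_0+x_0\cdot\omega$, the sinogram equals $2\sqrt{R^2-s^2}$, which is not constant. Concentric phantoms, such as the rings used in [2], are therefore exceptionally favourable cases.

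## 6 Conclusions and Outlook

We have identified the geometry measured by fully directional sinogram regularisation at small scales. It first penalises variation of the sinogram along dual curves. On homogeneous convex samples it then acts as a total variation of the square root of the radius of curvature, with a weight that depends on position.

Three questions remain open. The exact cost of a jump in curvature is determined here only up to a constant. The lower bound for arbitrary sequences uses the identity (4.1), and so is proved only for $\sigma=0$. Finally, we have treated exact sinograms $v=\mathcal Ru$, whereas the joint model of [2] allows $v$ to differ from $\mathcal Ru$, which may weaken the prior.

## References

[1] E. T. Quinto. Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.* 24, 1993.

[2] R. Tovey, M. Benning, C. Brune, M. J. Lagerwerf, S. M. Collins, R. K. Leary, P. A. Midgley and C.-B. Schönlieb. Directional sinogram inpainting for limited angle tomography. arXiv:1804.09991.

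[3] J.-P. Thirion. A geometric alternative to computed tomography. *Engineering in Medicine and Biology Society* 13, 1991.

[4] J. Weickert. *Anisotropic Diffusion in Image Processing*. Teubner, 1998.

[5] V. Estellers, S. Soatto and X. Bresson. Adaptive regularization with the structure tensor. *IEEE Trans. Image Process.* 24, 2015.

[6] F. Lenzen and J. Berger. Solution-driven adaptive total variation regularization. In *Scale Space and Variational Methods in Computer Vision*, 2015.

[7] F. Bornemann and T. März. Fast image inpainting based on coherence transport. *J. Math. Imaging Vis.* 28, 2007.

[8] L. R. Hocking, T. Holding and C.-B. Schönlieb. Numerical analysis of shell-based geometric image inpainting algorithms and their semi-implicit extension. arXiv:1707.09713.

[9] M. Burger, J. Müller, E. Papoutsellis and C.-B. Schönlieb. Total variation regularisation in measurement and image space for PET reconstruction. *Inverse Problems* 30, 2014.

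[10] S. Kindermann and S. Hubmer. Norms in sinogram space and stability estimates for the Radon transform. arXiv:2403.07466.

[11] J. Bourgain, H. Brezis and P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, IOS Press, 2001.

[12] A. G. Ramm and A. I. Zaslavsky. Singularities of the Radon transform. *Bull. Amer. Math. Soc.* 28, 1993.

[13] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press, 2014.

[14] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[15] H. Berestycki, L. Caffarelli and L. Nirenberg. Further qualitative properties for elliptic equations in unbounded domains. *Ann. Scuola Norm. Sup. Pisa* 25, 1997.

[16] F. Hamel, X. Ros-Oton, Y. Sire and E. Valdinoci. A one-dimensional symmetry result for a class of nonlocal semilinear equations in the plane. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 34, 2017.

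## Appendix A. Theorem 3.1

The proof has five parts. Constants may depend on $K$, $\rho$ and $\sigma$, and we identify $\mathbb R^2$ with $\mathbb C$.

*Part i: the sinogram near its edge.* Let $\Gamma$ be the curve $s=h(\theta)$. Let $n$ be the signed distance to $\Gamma$, positive below it, with $N=\nabla n$ and $T=iN$.

By the Morse lemma with parameters, the tangential coordinate of $\partial K$ at distance $\zeta^2$ from the support line is a smooth function $t(\theta,\zeta)$, with $\partial_\zeta t(\theta,0)=\sqrt{2r}$. Then $v=t(\theta,\zeta)-t(\theta,-\zeta)$ at $\zeta=\sqrt{h-s}$. A smooth odd function of $\zeta$ is $\zeta$ times a smooth function of $\zeta^2$. So on some neighbourhood $|n|<2d$ of $\Gamma$ we have $v=\sqrt{q_+}$, where $q$ is smooth and

$$q=8r\,(h-s)+O\big((h-s)^2\big).$$

In particular $|\nabla q|=a_K^2$ on $\Gamma$.

Write $\nabla q=|\nabla q|e^{i\vartheta}$. Then $\nabla v=b\,n_+^{-1/2}e^{i\vartheta}$, with $b$ smooth and positive. On $\Gamma$, symmetry of the Hessian of $q$ gives

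$$b=\frac{a_K}2,\qquad\partial_N\vartheta=\frac{\nabla^2q(N,T)}{|\nabla q|}=\partial_T\log|\nabla q|=\frac{2\,\partial_Ta_K}{a_K}. \tag{A.1}$$

*Part ii: moment bounds.* Let $X_0,X_1,X_2$ be independent standard Gaussian vectors. Put $X=\sigma X_0+\rho X_1$ and $X'=\sigma X_0+\rho X_2$. With complex multiplication,

$$Z(z):=\mathbb E\big[\nabla v(z+\varepsilon X)\,\nabla v(z+\varepsilon X')\big]=M_{11}-M_{22}+2iM_{12}=(\lambda_1-\lambda_2)\,e_1^2 .$$

Let $\Pi=\varepsilon|\nabla v(z+\varepsilon X)|\,|\nabla v(z+\varepsilon X')|$. We have

$$|\nabla v|\le C|h(\theta)-s|^{-1/2}+C|h(\theta+\pi)+s|^{-1/2}.$$

Integrating first in $s$ gives $G_{\varepsilon\rho}*|\nabla v|^{3/2}\le C\varepsilon^{-3/4}$. Conditioning on $X_0$ then yields

$$\mathbb E\,\Pi^{3/2}\le C. \tag{A.2}$$

We claim that, when $0<n(z)=\varepsilon y<d$,

$$\mathbb E\,\Pi\ge\frac c{1+y},\qquad\mathbb E\big[\Pi|X|^2\big]\le\frac C{1+y},\qquad\big|\mathbb E[\Pi X]\big|\le\frac C{(1+y)^2}. \tag{A.3}$$

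For $y\le1$, the upper bounds follow from (A.2) and Hölder's inequality. The lower bound follows by restricting to the event $|X-2N|,|X'-2N|\le1$.

For $y>1$, consider the event $|X|,|X'|\le y/2$. It has probability at least $c$ and is invariant under $(X,X')\mapsto(-X,-X')$. On this event $\Pi$ is comparable to $1/y$, and

$$\Pi=\frac{b(z)^2}{y}\Big(1+O\Big(\frac{|X|+|X'|}y\Big)\Big).$$

The leading term contributes nothing to $\mathbb E[\Pi X]$, by symmetry. By (A.2) and Hölder's inequality, the complementary event contributes $O(e^{-cy^2})$ to each expectation. This proves (A.3).

*Part iii: the misalignment.* For every $z'$ with $\nabla v(z')\ne0$,

$$e^{-i\vartheta(z)}\frac{\nabla v(z')}{|\nabla v(z')|}=1+i\nabla\vartheta(z)\cdot(z'-z)+O(|z'-z|^2).$$

This is Taylor's theorem for $|z'-z|<d/2$, and it is trivial otherwise. The same reasoning applies to a product of two such factors.

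Put $m_\varepsilon=\mathbb E[\Pi X]/\mathbb E\,\Pi$, so that $|m_\varepsilon|\le C/(1+y)$. By (A.3) and the symmetry between $X$ and $X'$,

$$\frac{\varepsilon Ze^{-2i\vartheta}}{\mathbb E\,\Pi}=1+2i\varepsilon\,\nabla\vartheta\cdot m_\varepsilon+O(\varepsilon^2).$$

Thus the angle between $e_1$ and $\nabla v$ is $\varepsilon\nabla\vartheta\cdot m_\varepsilon+O(\varepsilon^2)$ modulo $\pi$. Since $\varepsilon\le C/(1+y)$, we obtain

$$\varepsilon^{-1/2}|e_2\cdot\nabla v|=\frac b{\sqrt y}\,\big|\nabla\vartheta\cdot m_\varepsilon+O(\varepsilon)\big|\le\frac C{\sqrt y\,(1+y)}. \tag{A.4}$$

*Part iv: the limit near the edge.* Fix $y>0$ and the nearest point of $z$ on $\Gamma$. Almost surely,

$$\Pi\to b^2\,(y+X\cdot N)_+^{-1/2}(y+X'\cdot N)_+^{-1/2},$$

and (A.2) allows us to pass to the limit in $\mathbb E\,\Pi$ and $\mathbb E[\Pi X]$. The first tends to $b^2P(y)$. The tangential component of the second tends to $0$, by independence.

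For the normal component, let $k=G_\rho*y_+^{-1/2}$. Gaussian integration by parts shows that $\sigma X_0$ contributes $b^2\sigma^2P'$, while $\rho X_1$ contributes $b^2\rho^2\,G_\sigma*(kk')=b^2\rho^2P'/2$. Therefore

$$m_\varepsilon\to\Big(\sigma^2+\frac{\rho^2}2\Big)\frac{P'(y)}{P(y)}\,N .$$

The bound on $m_\varepsilon$ shows that $C_{\rho,\sigma}<\infty$. It is positive because $P>0$ and $P(y)\to0$ as $y\to\infty$.

In normal coordinates the area element is $\varepsilon(1+O(\varepsilon y))\,dy$ times arc length on $\Gamma$. By (A.1), (A.4) and dominated convergence,

$$\varepsilon^{-3/2}\int_{0<n<d}|e_2\cdot\nabla v|\to C_{\rho,\sigma}\int_\Gamma|\partial_Ta_K|=C_{\rho,\sigma}\,\mathcal F(K).$$

The lower edge of the sinogram gives the same amount, and $\mathrm{DTV}_\varepsilon$ is half of the integral over $\mathbb T\times\mathbb R$.

*Part v: the interior.* The integrand vanishes outside the support of $v$. Inside it, at distance at least $d$ from both edges, $v$ is smooth and $Z=(\nabla v)^2+O(\varepsilon^2)$. Hence

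$$|e_2\cdot\nabla v|\le C\min\Big(|\nabla v|,\frac{\varepsilon^2}{|\nabla v|}\Big)\le\frac{C\varepsilon^2}{\varepsilon+|v_s|}.$$

Positive curvature gives $v_{ss}\le-c$. Integrating in $s$, this region contributes $O(\varepsilon^2\log(1/\varepsilon))=o(\varepsilon^{3/2})$. ∎

For Remark 3.2, both modified integrands lie between $0$ and $|e_2\cdot\nabla v|$, so the same bounds apply. Their limits at fixed $y$ are unchanged. In the first case this is because $\lambda_1+\lambda_2\ge|Z|\to\infty$. In the second, the integrand differs from $|e_2\cdot\nabla v|$ by at most $c_1|\nabla v|=o(\sqrt\varepsilon)$.

## Appendix B. Theorem 3.4

We may assume $a>0$. Fix $\gamma>0$ with $\gamma^2<\rho^2+2\sigma^2$, and put $\Lambda=\log(1/\varepsilon)$. Let $z_0\in\Gamma$, let $T$ and $N=\nabla n$ be the tangent and normal there, and consider

$$z=z_0-\varepsilon yN,\qquad0<y<\gamma\sqrt\Lambda .$$

We show that $e_2(z)\to\pm T$, uniformly in $z_0$ and $y$.

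In both convolutions defining $M$, points at distance more than $\varepsilon\Lambda$ contribute less than any power of $\varepsilon$. Within distance $3\varepsilon\Lambda$ of $z_0$ we have

$$|T\cdot\nabla v|\le C+C\varepsilon\Lambda\,n_+^{-1/2},\qquad N\cdot\nabla v\ge c\,n_+^{-1/2}-C .$$

The Gaussian average of $n_+^{-1/2}$ is $O(\varepsilon^{-1/2})$, so the first inequality gives $T\cdot M(z)T\le C$.

Let $y'=y\rho^2/(\rho^2+2\sigma^2)$, and let $z'$ be within $\varepsilon$ of $z_0-\varepsilon y'N$. Using the second inequality, and keeping only the positive contribution of the disc of radius $\varepsilon$ about $z_0+2\varepsilon N$, we find

$$N\cdot\nabla w(z')\ge c\,\varepsilon^{-1/2}e^{-(y'+4)^2/2\rho^2}-C .$$

The first term tends to infinity by the choice of $\gamma$.

If $\sigma=0$, take $z'=z$. If $\sigma>0$, these points $z'$ carry weight at least $c\,e^{-(y-y'+1)^2/2\sigma^2}$ in the outer convolution, and

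$$\frac{y'^2}{\rho^2}+\frac{(y-y')^2}{2\sigma^2}=\frac{y^2}{\rho^2+2\sigma^2}.$$

In either case,

$$N\cdot M(z)N\ge\frac c\varepsilon\exp\Big(-\frac{y^2}{\rho^2+2\sigma^2}-Cy\Big)\to\infty .$$

Since $M$ is positive semi-definite, $M/(N\cdot MN)\to NN^T$, and so $e_2(z)\to\pm T$.

At $z$ we have $\nabla v=\nabla b$. Hence $|e_2\cdot\nabla v|(z)\to|\partial_Tb(z_0)|=|\partial_Tv(z_0)|$ uniformly. Integrating over this strip of width $\gamma\varepsilon\sqrt\Lambda$, and then letting $\gamma\uparrow\sqrt{\rho^2+2\sigma^2}$, proves the theorem. ∎
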